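\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\sv}{\bm{s}}
\newcommand{\uv}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\rv}{\bm{r}}
\newcommand{\wv}{\bm{w}}
\newcommand{\xv}{\bm{x}}
\newcommand{\yv}{\bm{y}}
\newcommand{\zv}{\bm{z}}
\newcommand{\muv}{\bm{\mu}}
\newcommand{\Hm}{\bm{H}}
\newcommand{\Imat}{\bm{I}}
\newcommand{\Sigmam}{\bm{\Sigma}}

\begin{document}

\title{A Short Proof of Consistency for\\ Diffusion-within-Gibbs Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
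The diffusion-within-Gibbs (DiG) sampler of Zhang, Guo, and Eldar separates a
noisy linear mixture by redrawing one component at a time with a diffusion
model. Their main theorem says that, with perfect diffusion models, the output
converges in total variation to the posterior of a relaxed observation model.
Their proof rests on the convergence theory of Harris chains. We give a short
proof that uses no Markov chain theory. We subtract a constant $\varepsilon$
from the transition density, apply the triangle inequality, let the number of
iterations tend to infinity, and then let $\varepsilon$ tend to zero. No
recurrence, coupling, minorization, or truncation is needed. The proof covers
every initialization. It also dispenses with the hypothesis that the priors
have positive densities, so exactly sparse and exactly low-rank priors are
included.
\end{abstract}

\section{Introduction}
\label{sec:intro}

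\IEEEPARstart{M}{any} sensors record several sources at once. A common model
for such a recording is
\begin{equation}\label{eq:model}
  \yv=\sum_{k=1}^K \Hm_k\sv_k+\vv ,
\end{equation}
with unknown components $\sv_k$, known matrices $\Hm_k$, and noise $\vv$. The
diffusion-within-Gibbs (DiG) sampler of Zhang, Guo, and Eldar \cite{zge}
estimates the components by posterior sampling, with a separate diffusion model
for each prior. The main theorem of \cite{zge} (Theorem~4 there) states that
the sampler is asymptotically consistent. Proving it involves two tasks:
\begin{enumerate}
  \item showing that one sweep of the sampler preserves the target posterior
        and has a positive density with respect to it;
  \item deducing convergence in total variation from every initialization.
\end{enumerate}
The first task is a computation. The difficulty lies in the second, since a
positive density need not be bounded away from zero.

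\subsection{Related Work}

The implication in the second task is classical, and several kinds of proof are
known.

\textit{Recurrence-based proofs} use the theory of Harris chains
\cite{nummelin}. This is the route of \cite{zge}, which checks irreducibility
and aperiodicity and then quotes Tierney \cite[Thm.~1 and Cor.~1]{tierney}.
Asmussen and Glynn \cite{ag} give a short derivation of Harris recurrence from
the ergodic theorem.

\textit{Coupling-based proofs} make two copies of the chain meet. Kulik and
Scheutzow \cite{ks} prove Doob's convergence theorem in this way. They
construct a measurable maximal coupling, and they obtain the necessary
recurrence from martingale convergence and Birkhoff's theorem.

\textit{Entropy-based proofs} treat Gibbs updates as projections. Yu \cite{yu}
gives a short argument for samplers with two blocks whose initial law has finite
relative entropy with respect to the target.

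\textit{Direct proofs} adapt Doeblin's contraction argument. The closest work
to ours is that of Forr\'e \cite{forre}, whose elementary proof already avoids
recurrence, small sets, and couplings. It establishes a uniform overlap bound
for laws with bounded density, turns this bound into a contraction by
renormalization, and reaches general initial laws by truncation.

\subsection{Proposed Proof}

Our proof has the following features.
\begin{enumerate}
  \item The second task is settled by one inequality and two passages to the
        limit (Lemma~\ref{lem:conv}). The statement of this lemma is known; see,
        e.g., \cite[Thm.~B]{forre}. Our contribution is its proof, which we
        have not seen elsewhere.
  \item For the first task, all the updates are read off a single product of
        Gaussian factors (Lemma~\ref{lem:sweep}). The priors enter only through
        the reference measure, so they need not have densities.
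\end{enumerate}

Section~\ref{sec:prelim} recalls the one fact about diffusion models that we
need. Section~\ref{sec:dig} describes the model and the sampler.
Section~\ref{sec:theory} contains the convergence argument and compares it with
earlier ones, and Section~\ref{sec:conclusion} concludes. The remaining proofs
are in the appendices.

\textbf{Notation:}
We write $\varphi_\eta$ for the density of $\Ncal(\bm 0,\eta^2\Imat)$ in the
dimension of its argument. All sets and functions are Borel. For a finite
signed measure $\nu$, let $\|\nu\|=\sup_A|\nu(A)|$, so that $\|\nu-\pi\|$ is
the total variation distance between probability measures $\nu$ and $\pi$. For
a Markov kernel $M$, we write $\nu M=\int M(\xv,\cdot)\,\nu(d\xv)$, and $M^n$
is the $n$-step kernel. For a tuple of blocks, $\xv_{i:j}$ means
$(\xv_i,\dots,\xv_j)$, and $\xv_{\neg j}$ omits block $j$.

\section{Preliminaries on Diffusion Models}
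\label{sec:prelim}

Let $P$ be a probability measure on $\R^d$, and for $\eta>0$ let
$p_\eta(\zv)=\int\varphi_\eta(\zv-\sv)\,P(d\sv)$. Fix a noise schedule $g>0$ on
$[0,T]$ and put $\sigma(t)=(\int_0^t g(\tau)^2d\tau)^{1/2}$. The diffusion
model for $P$ \cite{song} is the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
  d\bar\xv_t=-g(t)^2\,\nabla\log p_{\sigma(t)}(\bar\xv_t)\,dt
             +g(t)\,d\bar\wv_t ,
\end{equation}
run backward in time, where $\bar\wv$ is a Wiener process. For
$0<\eta\le\sigma(T)$, let $R_\eta(\zv,\cdot)$ be the law of $\bar\xv_0$ when
the SDE is started from $\zv$ at time $\sigma^{-1}(\eta)$.

\begin{lemma}\label{lem:denoise}
For every $\zv\in\R^d$,
\begin{equation}\label{eq:denoise}
  R_\eta(\zv,d\sv)=\frac{\varphi_\eta(\zv-\sv)}{p_\eta(\zv)}\,P(d\sv).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Given in Appendix~\ref{app:denoise}.
\end{IEEEproof}

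This standard fact is Anderson's time reversal \cite{anderson} combined with
Bayes' rule, which is how it is obtained in \cite{zge}. Conditional laws are
determined only for almost every $\zv$, so we include the classical
verification that covers every $\zv$ and every $P$.

\section{Diffusion-within-Gibbs Sampling}
\label{sec:dig}

\subsection{Problem Formulation and Assumptions}

Let $P_k$ be the prior law of $\sv_k\in\R^{d_k}$, and fix an observed value
$\breve\yv$. The standing assumptions are those of \cite{zge}.

\begin{assumption}[Gaussian noise]\label{as:noise}
$\vv\sim\Ncal(\bm 0,\sigma_v^2\Imat)$ with known $\sigma_v>0$.
\end{assumption}

\begin{assumption}[Independence]\label{as:indep}
The joint law of $(\sv_1,\dots,\sv_K,\vv)$ is the product of its marginals.
\end{assumption}

\begin{assumption}[Perfect diffusion models]\label{as:diff}
For each $k$, the SDE \eqref{eq:sde} with $P=P_k$ is simulated exactly from any
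starting point and time, and $\sigma(T)\ge\sigma_v$. We write $R^{(k)}_\eta$
for the resulting kernel. The schedule may depend on $k$.
\end{assumption}

Let $\Hcal=\{k:\Hm_k\ne\Imat\}$. For $k\in\Hcal$, choose
$\eta_k\in(0,\sigma(T)]$ and set $\uv_k=\sv_k+\vv_k$, where
$\vv_k\sim\Ncal(\bm 0,\eta_k^2\Imat)$ is independent of everything else. The
relaxed observation model of \cite{zge} is
\begin{equation}\label{eq:relaxed}
  \yv'=\sum_{k\notin\Hcal}\sv_k+\sum_{k\in\Hcal}\Hm_k\uv_k+\vv .
\end{equation}
Write $\xv=(\sv_{1:K},(\uv_k)_{k\in\Hcal})$ for the full state, and define
\begin{align}
  \rho(d\xv)&=\prod_{k=1}^K P_k(d\sv_k)\prod_{k\in\Hcal}d\uv_k ,\nonumber\\
  f(\xv)&=\varphi_{\sigma_v}\Big(\breve\yv-\sum_{k\notin\Hcal}\sv_k
          -\sum_{k\in\Hcal}\Hm_k\uv_k\Big)\nonumber\\
        &\qquad\times\prod_{k\in\Hcal}\varphi_{\eta_k}(\uv_k-\sv_k).
          \label{eq:f}
\end{align}
By Bayes' rule, the posterior of $\xv$ given $\yv'=\breve\yv$ is
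\begin{equation}\label{eq:pi}
  \pi(d\xv)=Z^{-1}f(\xv)\,\rho(d\xv),\qquad Z=\int f\,d\rho .
\end{equation}
Here $0<Z<\infty$, because the first factor of $f$ is positive and bounded, and
the product of the others has $\rho$-integral one.

\subsection{The Sampler and Its Transition Kernel}

\begin{algorithm}[t]
\caption{One sweep of the DiG sampler \cite{zge}}\label{alg:dig}
\begin{algorithmic}
\FOR{$k=1,\dots,K$}
  \STATE $\rv_k\gets\breve\yv-\sum_{j\notin\Hcal,\,j\ne k}\sv_j
                      -\sum_{j\in\Hcal,\,j\ne k}\Hm_j\uv_j$
  \IF{$k\in\Hcal$}
    \STATE $\Sigmam_k\gets(\sigma_v^{-2}\Hm_k^\top\Hm_k+\eta_k^{-2}\Imat)^{-1}$
    \STATE $\muv_k\gets\Sigmam_k(\sigma_v^{-2}\Hm_k^\top\rv_k+\eta_k^{-2}\sv_k)$
    \STATE Draw $\uv_k\sim\Ncal(\muv_k,\Sigmam_k)$
    \STATE Draw $\sv_k\sim R^{(k)}_{\eta_k}(\uv_k,\cdot)$
  \ELSE
    \STATE Draw $\sv_k\sim R^{(k)}_{\sigma_v}(\rv_k,\cdot)$
  \ENDIF
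\ENDFOR
\end{algorithmic}
\end{algorithm}

The DiG sampler starts from an arbitrary, possibly random, state and repeats
Algorithm~\ref{alg:dig}. During a warm-up of $N_{\mathrm w}<\infty$ sweeps,
$\sigma_v$ and $\eta_k$ may be replaced by larger values not exceeding
$\sigma(T)$. All later sweeps use the target values. Let $M$ be the transition
kernel of one of these later sweeps.

\begin{lemma}\label{lem:sweep}
We have $\pi M=\pi$ and $M(\xv,d\zv)=m(\xv,\zv)\,\pi(d\zv)$ for every $\xv$,
where $m$ is jointly measurable and strictly positive.
\end{lemma}

\begin{IEEEproof}
Given in Appendix~\ref{app:sweep}.
\end{IEEEproof}

\section{Theoretical Analysis and Discussion}
\label{sec:theory}

\subsection{Consistency of the DiG Sampler}

The two properties in Lemma~\ref{lem:sweep} force convergence. The starting
point is that the errors $M^n(\zv,\cdot)-\pi$ average to zero under $\pi$. When
we average them with the weight $m(\xv,\zv)$, we may therefore subtract any
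constant from that weight.

\begin{lemma}\label{lem:conv}
Let $\pi$ be a probability measure on a Euclidean space, and let
$M(\xv,d\zv)=m(\xv,\zv)\,\pi(d\zv)$ be a Markov kernel with $m>0$ jointly
measurable and $\pi M=\pi$. Then $\|\nu M^n-\pi\|\to0$ for every probability
measure $\nu$.
\end{lemma}

\begin{IEEEproof}
Put $D_n(\xv)=\|M^n(\xv,\cdot)-\pi\|\in[0,1]$ and
$D=\limsup_n D_n$.\footnote{These functions are measurable, since the supremum
defining $\|\cdot\|$ may be restricted to a countable algebra that generates
the Borel sets.} Since $\pi M^n=\pi$, for every $\varepsilon>0$ we have
\begin{multline}\label{eq:identity}
  M^{n+1}(\xv,\cdot)-\pi\\
  =\int\big(m(\xv,\zv)-\varepsilon\big)\big(M^n(\zv,\cdot)-\pi\big)\,\pi(d\zv).
\end{multline}
Take norms and let $n\to\infty$. Fatou's lemma for upper limits, with the
integrable bound $m(\xv,\cdot)+\varepsilon$, gives for every $\xv$
\begin{equation}\label{eq:key}
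  D(\xv)\le\int|m(\xv,\zv)-\varepsilon|\,D(\zv)\,\pi(d\zv).
\end{equation}
Integrate against $\pi(d\xv)$. By invariance, the left side becomes
$\iint m(\xv,\zv)D(\zv)\,\pi(d\zv)\pi(d\xv)$, so
\begin{equation*}
  0\le\iint\frac{|m(\xv,\zv)-\varepsilon|-m(\xv,\zv)}{\varepsilon}\,
      D(\zv)\,\pi(d\zv)\pi(d\xv).
\end{equation*}
The fraction lies in $[-1,1]$ and equals $-1$ as soon as
$\varepsilon\le m(\xv,\zv)$. As $\varepsilon\downarrow0$, bounded convergence
yields $0\le-\int D\,d\pi$. Thus $D=0$ $\pi$-almost everywhere, and then
everywhere by \eqref{eq:key}. Finally,
$\|\nu M^n-\pi\|\le\int D_n\,d\nu\to0$ by bounded convergence.
\end{IEEEproof}

Applying the lemma to the DiG kernel gives the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:noise}--\ref{as:diff} hold, with arbitrary priors
$P_1,\dots,P_K$. For any initialization and any finite warm-up, the output
$\sv_{1:K}^{(N)}$ after $N$ sweeps satisfies
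\begin{equation*}
  \lim_{N\to\infty}\big\|\mathrm{Law}\big(\sv^{(N)}_{1:K}\big)
    -\mathrm{Law}(\sv_{1:K}\mid\yv'=\breve\yv)\big\|=0 .
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Given in Appendix~\ref{app:main}.
\end{IEEEproof}

Theorem~4 of \cite{zge} is the case in which every $P_k$ has a strictly
positive Lebesgue density. Priors carried by sparse vectors or by low-rank
matrices are handled there by approximation, whereas Theorem~\ref{thm:main}
applies to them directly.

If $\Hcal$ is empty, then \eqref{eq:relaxed} coincides with \eqref{eq:model}.
Corollary~5 of \cite{zge} therefore extends in the same way.

\begin{corollary}
If, in addition, every $\Hm_k$ is the identity, then the law of
$\sv^{(N)}_{1:K}$ converges in total variation to
$\mathrm{Law}(\sv_{1:K}\mid\yv=\breve\yv)$.
\end{corollary}

\subsection{Comparison with Other Convergence Proofs}

Subtracting $\varepsilon\pi$ from a kernel is Doeblin's idea; see
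\cite[Sec.~1.3]{forre} for an account. If $m\ge\varepsilon$ everywhere, then
\eqref{eq:identity} contracts $\sup_{\xv}D_n(\xv)$ by the factor
$1-\varepsilon$. Two other devices used above are also standard: integrating a
one-step inequality against the invariant law, and using absolute continuity to
pass from almost every starting point to every starting point, as in
\cite[Cor.~1]{tierney}.

The difference lies in how we deal with the lack of a lower bound on $m$.
Harris theory finds such a bound on a small set and must then control the
returns to that set. Forr\'e \cite{forre} finds one for a class of initial
laws, and his argument has five steps:
\begin{enumerate}
  \item the distance between two evolving laws does not increase;
  \item the class of laws bounded by $C\pi$ is preserved;
  \item the images of any two laws in this class overlap by a fixed amount;
  \item if the distance had a positive limit, the renormalized positive and
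        negative parts of the difference would stay in one such class, and the
        overlap would give a contradiction;
  \item general initial laws are reduced to bounded ones by truncation.
\end{enumerate}
The proof of Lemma~\ref{lem:conv} has none of these steps, because it allows
$m-\varepsilon$ to be negative. After integration, the subtraction gains
$\varepsilon\int D\,d\pi$, while the negative values cost only
$o(\varepsilon)$. No truncation arises because $D$ is bounded by one from the
outset. We note that the results of \cite{tierney,ks,forre} also cover kernels
without a positive density, a generality that DiG does not require.

\section{Conclusion}
\label{sec:conclusion}

The consistency of the DiG sampler follows from the product formula
\eqref{eq:f} and the inequality \eqref{eq:key}, for all priors and all
initializations. As in \cite{zge}, the result concerns exactly simulated
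diffusion models and fixed relaxation levels, and it asserts no mixing rate.

\appendices

\section{Proof of Lemma~\ref{lem:denoise}}
\label{app:denoise}

We use the classical $h$-transform computation behind the F\"ollmer drift
\cite{follmer,lehec}. Put $h_r=p_{\sqrt{\eta^2-r}}$ for $0\le r<\eta^2$. In the
time variable $r=\eta^2-\sigma(t)^2$, the SDE \eqref{eq:sde} reads
\begin{equation}\label{eq:follmer}
  dX_r=\nabla\log h_r(X_r)\,dr+dB_r,\qquad X_0=\zv ,
\end{equation}
with $B$ a Brownian motion. The drift is smooth for $r<\eta^2$, hence locally
Lipschitz, so the solution is unique in law
\cite[Thm.~5.2.5 and Prop.~5.3.20]{karatzas}. It suffices to exhibit a solution
whose endpoint has the required law.

Draw $\sv$ from the right side of \eqref{eq:denoise}, and let $X$ be a Brownian
bridge from $\zv$ to $\sv$ over $[0,\eta^2]$. Given $\sv$, the path up to time
$r<\eta^2$ has density
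$\varphi_{\sqrt{\eta^2-r}}(X_r-\sv)/\varphi_\eta(\zv-\sv)$ with respect to
Wiener measure started at $\zv$. Averaging over $\sv$ gives the density
$L_r=h_r(X_r)/h_0(\zv)$. Since $\partial_rh_r+\frac12\Delta h_r=0$, It\^o's
formula gives $dL_r=L_r\,\nabla\log h_r(X_r)^\top dX_r$ under Wiener measure.
By Girsanov's theorem \cite[Thm.~3.5.1]{karatzas}, $X$ solves
\eqref{eq:follmer}. Its endpoint is $\sv$ by construction.
\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:sweep}}
\label{app:sweep}

Number the blocks $\sv_k$ and $\uv_k$ as $\xv_1,\dots,\xv_J$ in the order in
which a sweep updates them. We claim that step $j$ draws $\xv_j$ from
\begin{equation}\label{eq:update}
  \frac{f(\xv)}{Z_j(\xv_{\neg j})}\,\rho_j(d\xv_j),\qquad
  Z_j(\xv_{\neg j})=\int f(\xv)\,\rho_j(d\xv_j),
\end{equation}
where $\rho_j$ is the corresponding factor of $\rho$.

The only factor of \eqref{eq:f} that involves $\sv_k$ is
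$\varphi_{\eta_k}(\uv_k-\sv_k)$ if $k\in\Hcal$, and
$\varphi_{\sigma_v}(\rv_k-\sv_k)$ otherwise. For these blocks the claim is
\eqref{eq:denoise}. The factors that involve $\uv_k$ are
\begin{multline*}
  \varphi_{\sigma_v}(\rv_k-\Hm_k\uv_k)\,\varphi_{\eta_k}(\uv_k-\sv_k)\\
  \propto\exp\big(-\tfrac12\uv_k^\top\Sigmam_k^{-1}\uv_k
                  +\uv_k^\top\Sigmam_k^{-1}\muv_k\big),
\end{multline*}
which normalizes to $\Ncal(\muv_k,\Sigmam_k)$. This proves the claim and shows
that $0<Z_j<\infty$ everywhere.

The rest is the usual computation for a Gibbs sweep. By \eqref{eq:pi}, the law
\eqref{eq:update} is the conditional law of $\xv_j$ given $\xv_{\neg j}$ under
$\pi$. Each step thus preserves $\pi$, and so $\pi M=\pi$. Each block is drawn
exactly once, so
\begin{equation*}
  M(\xv,d\zv)=\Bigg[\prod_{j=1}^J
  \frac{f(\zv_{1:j},\xv_{j+1:J})}{Z_j(\zv_{1:j-1},\xv_{j+1:J})}\Bigg]\rho(d\zv).
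\end{equation*}
Substituting $\rho(d\zv)=Z\,\pi(d\zv)/f(\zv)$ gives a jointly measurable
density $m$, which is positive because $f$ is.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $\nu$ be the law of the full state at the end of the warm-up. After
$N\ge N_{\mathrm w}$ sweeps, the state has law $\nu M^{N-N_{\mathrm w}}$, and
$\|\nu M^{N-N_{\mathrm w}}-\pi\|\to0$ by Lemmas~\ref{lem:sweep}
and~\ref{lem:conv}. The $\sv_{1:K}$-marginal of $\pi$ is
$\mathrm{Law}(\sv_{1:K}\mid\yv'=\breve\yv)$. Restricting the supremum in
$\|\cdot\|$ to sets that depend only on $\sv_{1:K}$ gives the theorem.
\hfill$\blacksquare$

\begin{thebibliography}{12}

\bibitem{zge}
Y.~Zhang, R.~Guo, and Y.~C. Eldar, ``Bayesian signal component decomposition
via diffusion-within-Gibbs sampling,'' arXiv:2602.10792, 2026.

\bibitem{nummelin}
E.~Nummelin, \emph{General Irreducible Markov Chains and Non-Negative
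Operators}. Cambridge Univ. Press, 1984.

\bibitem{tierney}
L.~Tierney, ``Markov chains for exploring posterior distributions,''
\emph{Ann. Statist.}, vol.~22, pp. 1701--1728, 1994.

\bibitem{ag}
S.~Asmussen and P.~W. Glynn, ``A new proof of convergence of MCMC via the
ergodic theorem,'' \emph{Statist. Probab. Lett.}, vol.~81, pp. 1482--1485,
2011.

\bibitem{ks}
A.~Kulik and M.~Scheutzow, ``A coupling approach to Doob's theorem,''
\emph{Rend. Lincei Mat. Appl.}, vol.~26, pp. 83--92, 2015.

\bibitem{yu}
Y.~Yu, ``A bit of information theory, and the data augmentation algorithm
converges,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, pp. 5186--5188, 2008.

\bibitem{forre}
P.~Forr\'e, ``A direct route to Markov chain convergence via asymptotic
equivalence with the target,'' arXiv:2608.03353, 2026.

\bibitem{song}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole,
``Score-based generative modeling through stochastic differential equations,''
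in \emph{Proc. Int. Conf. Learn. Represent.}, 2021.

\bibitem{anderson}
B.~D.~O. Anderson, ``Reverse-time diffusion equation models,''
\emph{Stochastic Process. Appl.}, vol.~12, pp. 313--326, 1982.

\bibitem{follmer}
H.~F\"ollmer, ``An entropy approach to the time reversal of diffusion
processes,'' in \emph{Stochastic Differential Systems}, Lect. Notes Control
Inf. Sci., vol.~69. Springer, 1985, pp. 156--163.

\bibitem{lehec}
J.~Lehec, ``Representation formula for the entropy and functional
inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~49,
pp. 885--899, 2013.

\bibitem{karatzas}
I.~Karatzas and S.~E. Shreve, \emph{Brownian Motion and Stochastic Calculus},
2nd~ed. Springer, 1991.

\end{thebibliography}

\end{document}
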